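# Larger Gaps, Larger Regret: Channel Access under Partial Channel-Wise Adaptive Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver listens to $k$ of $n$ channels in each of $T$ slots. A jammer with memory $m$ controls a fixed unknown set of $j$ channels, and on each of them it reacts to the receiver's recent use of that channel. The other channels are clean, with i.i.d. rewards. For such a mixed regime, Zhou and Jiang gave a regret bound whose $T^{2/3}$ term does not depend on the clean means. We determine this term up to logarithms and show that it *grows* with the gaps between those means. Sort them as $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$, pad the list with ones in front and zeros behind, and put
$$H=\max_{1\le r<j}\,(j-r)\big(\mu_{(k-r)}-\mu_{(k-r+1)}\big)^2 .$$
One algorithm, given only $n,k,m,T$, has policy regret $\tilde O\big((mH)^{1/3}T^{2/3}+n^3\sqrt{mT}\big)$. If $j\ge1$, the clean means lie in $[1/4,3/4]$ and $T$ exceeds a constant times $n^2m$, then every algorithm can be forced to have regret $\tilde\Omega\big((mH)^{1/3}T^{2/3}+\sqrt{mT}\big)$, even if it knows the means and the jammed set. In particular, the $T^{2/3}$ term disappears when only one channel is jammed.

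**Index Terms.** Online learning, adaptive jamming, policy regret, semi-bandits, switching costs, lower bounds.

## I. Introduction

A jammer often reaches only part of the spectrum. Zhou and Jiang [1] modelled this by a *mixed adversarial and stochastic regime*, in which $j$ of the $n$ channels are attacked and the rest are stochastic. Against a jammer with memory $m$, their Theorem 6 bounds the regret by a polylogarithmic term for the clean channels, lower-order terms, and
$$(m+1)\big(4j\sqrt{n\ln n}\big)^{2/3}T^{2/3}.\tag{1}$$
In that bound the two kinds of channels contribute separately. Gaps between clean channels only help, and a single jammed channel already costs $T^{2/3}$.

We show that the optimal regret behaves differently when the jammed set is fixed and the jammer reacts channel by channel. The clean channels decide whether there is a $T^{2/3}$ term and how large it is.

The rate $T^{2/3}$ arises when several jammed channels compete for one place in the receiver's set. Their rewards share a drifting level, so comparing them requires frequent hops, and the jammer punishes each hop. Clean channels limit the drift. If the level rises above a clean channel in use, the receiver profits by replacing that channel with another jammed one. If it falls below an unused clean channel, the receiver profits by the opposite exchange. The drift is therefore useful to the jammer only *inside one gap between consecutive clean means*.

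Our contributions are the following.

*1)* We prove a lower bound of order $(mH)^{1/3}T^{2/3}/\log T+\sqrt{mT}$, where $H$ is the gap complexity in the abstract. It holds for $j\ge1$, all clean means in $[1/4,3/4]$ and $T=\Omega(n^2m)$.

*2)* We give an algorithm with regret $\tilde O\big((mH)^{1/3}T^{2/3}+n^3\sqrt{mT}\big)$. It knows $m$ and $T$, but not $j$, the jammed set or the means. Since $H\le j-1$ for $j\ge1$, the coefficient in (1) improves, up to logarithms, in each of $m$, $j$ and $n$. The exponent improves to $1/2$ when $H=0$.

*3)* We show that the channel-wise assumption cannot be dropped. If one jammed channel may react to the receiver's whole set, no bound $\mathrm{poly}(n)\,T^{2/3}$ on policy regret holds for all $n,k,T$.

Section II reviews earlier work and Section III defines the problem. Section IV gives the algorithm. Section V states the results, Section VI proves them, and Section VII concludes.

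## II. Related Works

Arora, Dekel and Tewari [2] introduced policy regret and the mini-batching reduction behind (1). Dekel, Ding, Koren and Peres [3] proved that switching costs force regret $\tilde\Omega(K^{1/3}T^{2/3})$ with $K$ adversarial arms. Gan [4] recently found the exact logarithmic factor. For $k$ of $n$ arms with semi-bandit feedback and unit switching costs, Dong and Tan [6] obtained the leading term $\tilde O(n^{1/3}(kT)^{2/3})$. We discuss their lower bound in Section V. These results treat all arms as adversarial. The gap-dependent bounds of [7], [8] require all arms to be stochastic or stochastically constrained, and there gaps reduce the regret.

The closest result is that of Cesa-Bianchi et al. [5], who characterize the feedback graphs that keep $\sqrt T$ regret under switching costs. Their apple-tasting case amounts to one adversarial arm of known identity against one known constant arm. Their classification lets every loss be adversarial, so it does not cover an unknown jammed set or the dependence on clean means.

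We borrow several ideas. Paying for the variance of block estimates by reacting to rewards inside the block is the steering principle of [5]. Our swap trade is a dyadic version of the detours of [4]. The lower bound uses the multiscale walk of [3]; adaptations of that walk to costly side observations appear in [5], [9]. Log-barriers for semi-bandits appear in [10], and tests for stochastic behavior in [11]. The new ingredients are the quantity $H$, a trade against clean channels whose cost is quadratic in the gap, and a rank-weighted barrier that produces the factor $j-r$.

## III. Problem Formulation

### A. System Model

Let $1\le k<n$ and $T\ge m\ge1$. In slot $t$ the receiver *holds* a set $S_t\subset[n]$ of $k$ channels. It earns and observes the reward of each held channel. Rewards lie in $[0,1]$, and nothing is held before slot 1.

A set $J$ of $j$ channels is jammed. Each *clean* channel $f\notin J$ has i.i.d. rewards with mean $\mu_f$, independent of everything else. A channel $f\in J$ pays $g_t(f,\omega)$, where $\omega\in\{0,1\}^m$ records in which of the previous $m$ slots $f$ was held. The functions $g_t$ are arbitrary and fixed in advance. We call this a *channel-wise* jammer.

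A channel is *settled* in a slot if it was held in all the previous $m$ slots. The *settled reward* of a jammed channel is $g_t(f,(1,\dots,1))$. That of a clean channel is its ordinary reward.

### B. The Regret

We use policy regret:
$$R(T)=\max_{|U|=k}\mathbb E[\text{reward of holding }U\text{ in every slot}]-\mathbb E[\text{reward of the receiver}].$$
The definition displayed in [1] is an external regret, but (1) is derived there from the policy-regret theorem of [2]. We study the latter notion.

### C. The Gap Complexity

Let $F\subseteq[n]$, and let $a$ assign a value in $[0,1]$ to each channel outside $F$. Sort these values as $a_{(1)}\ge\dots\ge a_{(n-|F|)}$. Set $a_{(i)}=1$ for $i\le0$ and $a_{(i)}=0$ for $i>n-|F|$. Define
$$H(F,a)=\max_{1\le r<|F|}(|F|-r)\big(a_{(k-r)}-a_{(k-r+1)}\big)^2,\tag{2}$$
with $H(F,a)=0$ if $|F|\le1$. The complexity of the instance is $H=H(J,\mu)$. Its $r$-th term involves the gap between the last clean channel used and the first one left out when $r$ jammed channels are held.

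## IV. The Channel Access Algorithm

The algorithm groups slots into $N=\lfloor T/m\rfloor$ *frames* of $m$ slots and changes its set only between frames. Let $x_s(f)$ be the average settled reward of $f$ in frame $s$. It is *observed* if $f$ is held in frames $s-1$ and $s$. For a sequence $y$ and an interval $I$ of frames, write $y_I=\sum_{s\in I}y_s$. Put
$$\Lambda=2\log_2(2nN),\qquad \rho_0=1000\,n^3\Lambda^2\sqrt N,\qquad \psi(v)=-\ln\big(4v(1-v)\big),$$
and $\mathcal P=\{p\in(0,1)^n:\sum_fp_f=k\}$.

Consider a stretch of $L=2^d$ frames. A *random pair* $(I,I')$ consists of the left and right halves of one of its dyadic intervals. Each pair with $|I|=2^i$, $0\le i<d$, is drawn with probability
$$(d-i)2^{i+1}/(d^2L).\tag{3}$$
These probabilities sum to $(d+1)/(2d)\le1$. With the remaining probability no pair is drawn and no trade takes place.

**Algorithm 1.**

*Initialization.* If $nN\le\rho_0$, play arbitrarily throughout. Otherwise hold each channel $f$ in turn for $\lceil\sqrt N\rceil+1$ frames. Let $a_f$ be the average of $x_s(f)$ over the last $\lceil\sqrt N\rceil$ of them, and write $\zeta_I(f)=x_I(f)-|I|a_f$. Start with $G=0\in\mathbb R^n$ and an empty set $F$ of *flagged* channels. Then repeat the following block.

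*1. Weights.* Let $\rho=\max\{\rho_0,H(F,a)^{1/3}N^{2/3}\}$ and
$$\Psi(p)=\frac\rho n\sum_{f=1}^n\psi(p_f)+\rho\max_\tau\sum_{f\in F}\frac{\ln(1/p_f)}{\tau(f)},$$
where $\tau$ ranges over the bijections $F\to\{1,\dots,|F|\}$. Let $p$ maximize $\langle G,p\rangle-\Psi(p)$ on $\mathcal P$. Let $B$ index its $k$ largest coordinates, and put
$$\varepsilon_f=|p_f-\mathbf 1_B(f)|,\qquad \delta=\sum_{f\in B}\varepsilon_f=\sum_{f\notin B}\varepsilon_f .$$
Let $e$ minimize $p_f$ in $B$, and let $e'$ maximize it outside $B$. Call $f$ *heavy* if $\varepsilon_f\ge\delta/n^2$. Both $e$ and $e'$ are heavy.

Let $L=2^d$ be the least power of two with $L\ge\max\{2,(1+\delta)N/\rho\}$. The block has one guard frame followed by $L$ working frames. If it does not fit, play arbitrarily to the end. Let $D_f$ be the sum of $x_s(f)$ over the working frames.

*2. Base set.* Draw the label $(f,g)\in B\times B^c$ with probability $\varepsilon_f\varepsilon_g/(n\delta)$. Given this label, let $S$ be $B$ or $B-f+g$ by a fair coin. If no label is drawn, choose $S$ so that overall $\mathbb P(f\in S)=p_f$ for all $f$. Hold $S$ throughout the block, except during a trade.

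*3. Baseline.* Use the first case that applies.

- **(a)** Some heavy $z$ is unflagged. Set $\beta=La_z$ and $O_f=\{f\in S\}$.
- **(b)** Some heavy $z$ lies in $B-e$. Set $\beta=D_z$ and $O_f=\{f,z\in S\}$.
- **(c)** Otherwise $e,e'\in F$, so $r=|B\cap F|$ satisfies $1\le r<|F|$. Sorting the unflagged values as in (2), put $a^+=a_{(k-r)}$ and $a^-=a_{(k-r+1)}$. Set $\beta=La^-$ and $O_f=\{f\in S\}$. Also put
$$C=(F\setminus B)\cup\{e\},\qquad \kappa=\frac{21}{\rho}\min\{|C|,n\delta\},\qquad q=8\kappa d^2L .$$

*4. Mode.* Choose one of three modes, independently of Step 2. Random pairs are drawn from the working frames.

- *Measure* (probability $1/2$). Set $\hat D_f=2\cdot\mathbf 1\{O_f\}(D_f-\beta)/\mathbb P(O_f)$. In the other modes $\hat D=0$.
- *Swap trade* (probability $1/4$). If there is a label $(f,g)$, draw a random pair $(I,I')$. Let $f_0$ be the held one of $f,g$. With probability $1-x_I(f_0)/|I|$, replace it by the other one during $I'$.
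- *Level trade* (probability $1/4$). In case (c), if $S=B$, draw a random pair with probability $4q/\mathbb P(S=B)$. Put $y_s=x_s(e)-a^-$. With probability $|y_I|/|I|$, make the following exchange during $I'$.
  - If $y_I>0$, replace $z^+$ by $e'$, where $z^+$ minimizes $a_f$ over $B\setminus F$.
  - If $y_I<0$, replace $e$ by $z^-$, where $z^-$ maximizes $a_f$ over $B^c\setminus F$.

  If the required channel $z^\pm$ does not exist, do nothing.

*5. Update.* Add $Y=\hat D+\mathbf 1_{B^c}$ to $G$. Flag each channel $f$ that was observed on an interval $I$ of working frames with $|\zeta_I(f)|>2\sqrt{\Lambda|I|}$.

Lemma 6 below shows that Steps 2 and 4 are well defined.

## V. Performance Results in Different Regimes

### A. Channel-Wise Jamming

**Theorem 1.** There are universal constants $c_1,c_2>0$ with the following property. Let $j\ge1$ and $T\ge c_2n^2m$. Fix $J$ and any clean distributions with means in $[1/4,3/4]$. For every receiver, even one that knows $J$ and these distributions, some channel-wise jammer with memory $m$ forces
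$$R(T)\ge c_1\left(\frac{(mH)^{1/3}T^{2/3}}{\log T}+\sqrt{mT}\right).$$

**Theorem 2.** For every $J$, all clean distributions and every channel-wise jammer with memory $m$, Algorithm 1 satisfies
$$R(T)=O\big(\Lambda^2(mH)^{1/3}T^{2/3}+\Lambda^4n^3\sqrt{mT}\big)$$
with a universal constant.

Comparing the two bounds gives the following.

**Corollary 3.** Under the assumptions of Theorem 1, the minimax regret for the given clean distributions is $\tilde\Theta\big((mH)^{1/3}T^{2/3}\big)$ whenever $H\ge n^9\sqrt{m/T}$. Only universal constants and powers of $\log T$ are hidden. For fixed $n$ and every value of $H$, it is $\tilde\Theta\big((mH)^{1/3}T^{2/3}+\sqrt{mT}\big)$.

For fixed $n$ and $m$, one jammed channel therefore costs $\tilde O(\sqrt T)$. So do $j\le k$ jammed channels if $\mu_{(k-j+1)}=\dots=\mu_{(k)}$.

As an example, take the channels in the first experiment of [1]: $k=4$, $n\ge8$, one channel with mean $0.7$ and all others with mean $0.5$. Suppose the best channel is clean. With one, two or three jammed channels the minimax regret is $\tilde\Theta(\sqrt T)$. With four, $H=0.2^2$ and it is $\tilde\Theta(T^{2/3})$.

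*Remark.* At the endpoint $j=n$ we have $H=n-k$. For $m=1$, our proof bounds the regret with unit switching costs; see (7). This is incompatible with the lower bound $\Omega((nk)^{1/3}T^{2/3}/\log T)$ stated in [6, Theorem 2], for instance when $n=3k$ and $T=n^{20}$. The instance in [6] gives different arms independent noise, and the swap trade profits from persistent differences between arms. We use no result of [6].

### B. Jamming That Reacts to the Whole Set

**Theorem 4.** Let $2\le k<n$, $K=\binom{n-1}{k-1}$ and $T\ge\max\{K,6\}$. Let channels $2,\dots,n$ always pay $1/4$, and allow the reward of channel 1 in slot $t$ to depend on $(S_{t-1},S_t)$. For every receiver, some such jammer forces $R(T)\ge c_3K^{1/3}T^{2/3}/\log T-1$, where $c_3>0$ is universal.

Taking $k=\lfloor n/2\rfloor$ and $T=K$ rules out a uniform bound $\mathrm{poly}(n)\,T^{2/3}$.

## VI. Proofs of Regrets in Different Regimes

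### A. The Lower Bound

*Proof of Theorem 1.* In this proof frames have $b=\lceil m/32\rceil$ slots and $N=\lfloor T/b\rfloor$. Note that $b-1\le m/32$ and $m-b+1\ge b$. We construct random jammers. Averaging then gives a deterministic one.

*Step 1: the cost of a visit.* The jammer picks a set $C\subseteq J$ of contested channels, which pay 0 when not settled. The settled reward of $f\in C$ equals a bit $x_s(f)$ throughout frame $s$. Given their means $\theta_s(f)\in[1/16,15/16]$, these bits are independent. The other jammed channels pay constants.

The *nominal reward* of the receiver is the sum of the means of its held channels, using $\theta_s(f)$ for $f\in C$. A *long visit* is a maximal run of at least $m-b+1$ slots in which a contested channel is held. Let $M$ count the long visits within the first $bN$ slots. We claim that, over those slots,
$$\mathbb E[\text{reward}]\le\mathbb E[\text{nominal reward}]-\frac b{35}\,\mathbb EM.\tag{4}$$

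Each long visit has at least $m-b+1$ unsettled slots, and each of these loses at least $1/16$ against the nominal reward.

Now consider the slots of frame $s$ in which $f$ is held and settled. They are consecutive, since $b\le m$. Let $\nu$ be their number. Let $\bar\nu$ be the number of slots from the first of them to the end of the frame, or 0 if there are none. Given the means, $\bar\nu$ is independent of $x_s(f)$, which is not seen before that first slot. Hence
$$\mathbb E[\nu(x_s(f)-\theta_s(f))]=\mathbb E[(\nu-\bar\nu)(x_s(f)-\theta_s(f))]\le\mathbb E[\bar\nu-\nu].$$
The difference $\bar\nu-\nu$ is at most $b-1$, and it is nonzero only when a long visit ends. Since $(m-b+1)/16-(b-1)\ge15m/512\ge b/35$, (4) follows.

In the fewer than $b$ leftover slots, give all contested channels a constant settled reward: $\theta$ in Step 2, and $\mu^-$ in Step 3. The comparators below are then optimal in those slots, so we ignore them. Each comparator holds at most one contested channel and loses at most $m$ while it settles.

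*Step 2: the square-root term.* Take one contested channel $f$, and let the other jammed channels pay $1/2$. Let $\theta_s(f)=\theta$ be the $k$-th largest mean among the other $n-1$ channels. By (4), the receiver's expected reward per slot is at most the sum of the $k$ largest of those means.

Let $V=\sum_s(x_s(f)-\theta)$. The comparator can use $f$ in place of the $k$-th channel when $V>0$. We have $\mathbb EV^2\ge3N/16$ and $\mathbb EV^4\le3N^2$, so Hölder's inequality gives $\mathbb EV^+=\frac12\mathbb E|V|=\Omega(\sqrt N)$. Thus some jammer forces
$$R(T)\ge\Omega(\sqrt{mT})-m.\tag{5}$$

*Step 3: a walk inside one gap.* Suppose $H>0$, and let $r$ attain the maximum in (2). Put
$$\mu^+=\mu_{(k-r)},\qquad \mu^-=\mu_{(k-r+1)},\qquad \Gamma=\mu^+-\mu^-,\qquad K=j-r+1\ge2 .$$
Since $\Gamma>0$, we have $0\le k-r\le n-j$, $\mu^+\ge1/4$ and $\mu^-\le3/4$. If $\Gamma N<K$, then $(mH)^{1/3}T^{2/3}=O(mn)=O(\sqrt{mT})$ and (5) suffices. So assume $\Gamma N\ge K$.

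Let $r-1$ jammed channels always pay 1, and let the other $K$ form $C$. Outside $C$ there are then $k-1$ *upper* channels with means at least $\mu^+$. The rest have means at most $\mu^-$.

Let $\pi(s)$ be $s$ minus the largest power of two dividing $s$. Put $W_0=0$ and $W_s=W_{\pi(s)}+\xi_s$, with independent $\xi_s\sim\mathcal N(0,\sigma^2)$. Let $w=\lfloor\log_2N\rfloor+1$. As shown in [3], each $W_s$ is a sum of at most $w$ increments, and each integer lies in at most $w$ of the intervals $(\pi(s),s]$, $s\le N$. Set
$$\sigma=\frac1{24w},\qquad \alpha=\frac1{17w}\Big(\frac K{\Gamma N}\Big)^{1/3}\le\frac18,\qquad Q=\alpha\Gamma N .$$
Draw $\chi$ uniformly from $C$ and let
$$\theta_s(f)=\mu^-+\Gamma\cdot\operatorname{clip}_{[1/4,3/4]}\big(\tfrac12+W_s+\alpha\mathbf 1\{f=\chi\}\big).$$
These means lie in $[1/16,15/16]$. Clipping requires some $|W_s|>1/8$, which has probability at most $2N\exp(-4.5w)\le1/8$.

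The comparator holds $\chi$ and the upper channels. Measure all means from $\theta_s(\chi)$. Each omitted upper channel costs at least $\Gamma/4$, and at least $|S_t\cap C|-1$ of them are omitted. Each held channel outside the comparator has nonnegative cost, and it costs at least $\alpha\Gamma$ if there is no clipping. With $X=\sum_t(|S_t\cap C|-1)^+$, (4) shows that the average regret is at least
$$\mathbb E\Big[\frac b{35}M+\frac\Gamma4X+\alpha\Gamma\,\mathbf 1\{\text{no clipping}\}\,\#\{t:\chi\notin S_t\}\Big]-m.\tag{6}$$

*Step 4: information.* Let $Z_s$ be the set of contested channels held in all the $m-b+1$ slots before frame $s$. No other contested channel can be settled during frame $s$.

Let $A_0$ be a dummy symbol. Put $A_s=A_{s-1}$ if $Z_s$ is empty or contains $A_{s-1}$, and $A_s=\min Z_s$ otherwise. Let $M_s$ count the changes of $A$ up to frame $s$, and let $X_s=\sum_{i\le s}|Z_i\setminus\{A_i\}|$. Both are determined before frame $s$. Each long visit causes at most one change to its channel, so $M_N\le M$. The channels of $Z_s$ are held throughout frame $s-1$, so $bX_N\le X$.

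Form a transcript that starts with the receiver's random seed and all clean rewards. For frame $s$ it records
$$\tilde W_s=W_s+\alpha\mathbf 1\{A_s=\chi\}\quad\text{and then}\quad(x_s(f))_{f\in Z_s}.$$
It stops just before the first frame with $M_s+\Gamma X_s>Q$. Let $P_\chi$ be its law given $\chi$, and let $P_0$ be its law when no channel gets the bonus $\alpha$. We compare the conditional laws of successive entries.

- The increment $\tilde W_s-\tilde W_{\pi(s)}$ is Gaussian with variance $\sigma^2$. Its mean is 0 under $P_0$ and $\alpha(\mathbf 1\{A_s=\chi\}-\mathbf 1\{A_{\pi(s)}=\chi\})$ under $P_\chi$. Summed over $\chi$, the divergence is at most $(\alpha/\sigma)^2\mathbf 1\{A_s\ne A_{\pi(s)}\}$. Each change of $A$ accounts for at most $w$ such frames.
- Given $\tilde W_s$, the mean of $x_s(f)$ differs under the two laws only if $f\ne A_s$ and $\chi\in\{f,A_s\}$. It then differs by at most $\alpha\Gamma$, so the divergence is at most $18\alpha^2\Gamma^2$.

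Since $36\Gamma^2\le\Gamma w/\sigma^2$, the chain rule gives
$$\sum_{\chi\in C}\mathrm{KL}(P_0\|P_\chi)\le\frac{\alpha^2wQ}{\sigma^2}=\frac{576}{17^3}K\le\frac K8 .$$

Let $\mathcal G_f$ be the event that $M_N+\Gamma X_N\le Q$, that $X<bN/2$, and that $f$ is held in at least $3bN/4$ slots. These events are determined by the transcript, and they are disjoint for distinct $f\in C$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_\chi P_\chi(\mathcal G_\chi)\le\frac1K+\frac14\le\frac34 .$$

So with probability at least $1/8$ there is no clipping and $\mathcal G_\chi$ fails. Whichever of its three conditions fails, the bracket in (6) is at least $bQ/35$. Some jammer therefore forces
$$R(T)\ge bQ/280-m=\Omega\big((mH)^{1/3}T^{2/3}/\log T\big)-m .$$
Take the larger of this bound and (5). For large $c_2$, the term $-m$ is absorbed by $\sqrt{mT}$. ∎

### B. The Upper Bound

We return to the notation of Section IV. If $nN\le\rho_0$, Theorem 2 follows from $R(T)\le kT$, so assume $nN>\rho_0$.

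Let $u$ be the indicator vector of a best fixed set, and let $S_s$ be the set held in frame $s$. A channel held in two consecutive frames is settled throughout the second. Hence $R(T)\le m\,\mathbb E\mathcal R+2km$, where
$$\mathcal R=\sum_{s=1}^N\langle u-\mathbf 1_{S_s},x_s\rangle+\sum_{s=1}^N|S_s\setminus S_{s-1}|\le2kN.\tag{7}$$

By Hoeffding's inequality, with probability at least $1-1/N$ we have $|x_I(f)-|I|\mu_f|\le\sqrt{\Lambda|I|}$ for all clean $f$ and all intervals $I$. The complementary event contributes at most $2k$ to $\mathbb E\mathcal R$. From now on we fix a table $x$ with this property, so only the algorithm is random.

Since $\delta\le n/2$, every block has $L\le2nN/\rho_0$. Therefore
$$L\le\sqrt N,\qquad d\le\Lambda,\qquad L/\rho\le10^{-5}n^{-5}\Lambda^{-4}.\tag{8}$$

**Lemma 5.** Always $F\subseteq J$. The scale $\rho$ and the function $\Psi\ge0$ never decrease, and $\rho\le\rho^*$ for some $\rho^*=O(\rho_0+H^{1/3}N^{2/3})$.

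*Proof.* A clean channel has $|a_f-\mu_f|\le\sqrt\Lambda N^{-1/4}$. So $|\zeta_I(f)|\le2\sqrt{\Lambda|I|}$ whenever $|I|\le\sqrt N$, and it is never flagged.

Flagging a channel deletes one entry, at some position $i$, from the sorted list in (2). If $i\le k-r$, the old $r$-th gap is contained in the new $(r+1)$-th gap, which has the same weight. If $i>k-r$, it is contained in the new $r$-th gap, which has a larger weight. So $H(F,a)$ is monotone in $F$, and
$$H(F,a)\le H(J,a)\le2H+8n\Lambda/\sqrt N .$$
This proves the claims about $\rho$. The maximum over $\tau$ cannot decrease either, since a new channel can take the last rank. ∎

In Lemmas 6–10 we fix a block and condition on its past. Let $\phi$ be the expected number of channels newly flagged in it. For a sequence $y$ on the working frames, let $\|y\|^2=\sum_Iy_I^2$, summed over the dyadic intervals of lengths $1,2,\dots,L$. Define
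$$\mathcal E=\sum_{f\in B,\,g\notin B}\frac{\varepsilon_f\varepsilon_g}{\delta}\,\|x(f)-x(g)\|^2 .$$

**Lemma 6.** Steps 2 and 4 are well defined. We have $\mathbb P(S=B)\ge\delta/(2n)$, and in case (b) $\mathbb P(O_f)\ge\varepsilon_f/(4n)$. Every heavy $z$ satisfies $p_z\ge\delta/n^2$ and
$$\sum_f\varepsilon_f(D_f-D_z)^2\le5n^2\mathcal E.\tag{9}$$

*Proof.* We have $\varepsilon_e,\varepsilon_{e'}\ge\delta/n$. Hence $p_f\ge p_{e'}\ge\delta/n$ on $B$, and $1-p_g\ge1-p_e\ge\delta/n$ outside $B$. The bound on $p_z$ follows.

A label is drawn with probability $\delta/n\le1/2$. For each $f$, the probability that a label is drawn and $S$ differs from $B$ at $f$ is $\varepsilon_f/(2n)$. So $\mathbb P(\text{label},f\in S)\le p_f$ and $\mathbb P(\text{label},f\notin S)\le1-p_f$. The marginals required of the unlabelled draw thus lie in $[0,1]$ and sum to $k$. Such a vector is a convex combination of indicators of $k$-sets.

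The labelled draws give $\mathbb P(S=B)\ge\delta/(2n)$. By (8), $q\le168n\delta\Lambda^2L/\rho\le\delta/(8n)$, so $4q\le\mathbb P(S=B)$.

In case (b), the event $S=B$ gives the bound on $\mathbb P(O_f)$ for $f\in B$. For $f\notin B$, the labels $(f',f)$ with $f'\ne z$ give probability $\varepsilon_f(\delta-\varepsilon_z)/(2n\delta)$. Here $\varepsilon_z\le\delta/2$, because $z\neq e$ and $\varepsilon_z\le\varepsilon_e$.

Finally let $\bar D=\sum_{f\in B}\varepsilon_fD_f/\delta$. Expanding squares gives
$$\sum_f\varepsilon_f(D_f-\bar D)^2=\sum_{f\in B,\,g\notin B}\frac{\varepsilon_f\varepsilon_g}\delta(D_f-D_g)^2\le\mathcal E .$$
The left side of (9) is therefore at most $2\mathcal E+4\delta(D_z-\bar D)^2\le(2+4n^2)\mathcal E$. ∎

The next lemma uses the ranks $\tau$. Write $\Phi=\max_{\mathcal P}\{\langle G,\cdot\rangle-\Psi\}$. Let $\Phi'$ and $p'$ be the value and the maximizer after Step 5.

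**Lemma 7.** There are numbers $\kappa_f>0$, determined by the past, such that:

1. $\kappa_f\le9n\varepsilon_f^2/\rho$ and $\kappa_f/p_f\le9n\varepsilon_f/\rho$;
2. in case (c), $\delta\le2$ and $\sum_f\kappa_f/p_f\le\kappa$;
3. $\Phi'\le\Phi+\langle Y,p\rangle+\sum_f\kappa_f\hat D_f^2+1$;
4. if no channel is newly flagged, $\|p'-p\|_1\le1$.

*Proof.* The function $\Psi$ is a maximum of smooth convex functions, one for each $\tau$. By optimality of $p$, some convex combination $\tilde\Psi$ of those active at $p$ has $G-\nabla\tilde\Psi(p)$ parallel to $\mathbf 1$. It has the form
$$\tilde\Psi(v)=\sum_f\Big[\frac\rho n\psi(v_f)+\rho\lambda_f\ln\frac1{v_f}\Big],$$
with $\lambda_f=0$ outside $F$. Let $\mathcal B(v)$ be its Bregman divergence from $p$. As $\tilde\Psi\le\Psi$ with equality at $p$,
$$\langle G,v\rangle-\Psi(v)\le\Phi-\mathcal B(v)\qquad(v\in\mathcal P).\tag{10}$$

Put $h_f=p_f(1-p_f)\le\min\{p_f,\varepsilon_f\}$ and
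$$\kappa_f=\min\{9nh_f^2/\rho,\ 4p_f^2/(\rho\lambda_f)\}.$$
This gives item 1.

In case (c) every heavy channel is in $C$, so $\sum_{f\notin C}\varepsilon_f\le\delta/n$. Hence $\delta\le1+\delta/n$, which gives $\delta\le2$ and $\sum_{f\in C}p_f\le3$. The channels of $F\setminus C$ lie in $B$ and are not heavy, so their coordinates of $p$ strictly exceed all those in $C$. Every active $\tau$ therefore gives $C$ the first $|C|$ ranks, and $\lambda_f\ge1/|C|$ on $C$. Since $|C|\ge2$,
$$\sum_f\kappa_f/p_f\le(12|C|+18)/\rho\le21|C|/\rho .$$
Item 1 also bounds this sum by $18n\delta/\rho$. This proves item 2.

If $|v_f-p_f|\le h_f$, then $\min\{v_f,1-v_f\}\le3h_f$ and $v_f\le2p_f$. On this interval the $f$-th summand of $\tilde\Psi$ has second derivative at least $1/\kappa_f$. Lemma 6 gives $h_f|Y_f|\le9nL$, so $2\kappa_f|Y_f|\le h_f$ by (8). For $t\in\{1,2\}$, the coordinatewise maximizer of the concave function $t\langle Y,v-p\rangle-\mathcal B(v)$ thus lies in these intervals. Hence
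$$t\langle Y,v-p\rangle-\mathcal B(v)\le\frac{t^2}2\sum_f\kappa_fY_f^2\qquad\text{for all }v\in(0,1)^n.\tag{11}$$
Item 3 follows from (10) and (11) with $t=1$, since $\Psi$ does not decrease, $Y_f^2/2\le\hat D_f^2+1$ and $\sum_f\kappa_f\le1$.

If $\Psi$ is unchanged, optimality of $p'$ and (10) give $\mathcal B(p')\le\langle Y,p'-p\rangle$. Then (11) with $t=2$ gives $\mathcal B(p')\le2\sum_f\kappa_fY_f^2\le1458n^4L^2/\rho$. Since $\psi''\ge8$, we also have $\mathcal B(p')\ge4\rho\|p'-p\|_1^2/n^2$. So $\|p'-p\|_1\le20n^3L/\rho\le1$. ∎

The *gain* of a trade is the change it makes to $\sum_s\langle\mathbf 1_{S_s},x_s\rangle$, compared with holding $S$. Let $\mathrm{Sw}$ and $\mathrm{Lv}$ be the expected gains of the swap and level trades in the block.

For a sequence with $|y_s|\le1$, let $E_i$ be the sum of $y_I^2$ over dyadic intervals of length $2^i$. Then $E_{i+1}-E_i=2\sum y_Iy_{I'}$, summed over the pairs with $|I|=2^i$. By (3),
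$$\mathbb E\frac{y_Iy_{I'}}{|I|}=\frac1{d^2L}\sum_{i<d}(d-i)(E_{i+1}-E_i)=\frac{\|y\|^2-(d+1)E_0}{d^2L}\ge\frac{\|y\|^2-2dL}{d^2L}.\tag{12}$$
Here and below, a function of the random pair is 0 when no pair is drawn.

**Lemma 8.** $\mathrm{Sw}\ge10^4n^4\Lambda^2\mathcal E/\rho-1$.

*Proof.* Fix a label $(f,g)$ and a pair, and let $y=x(f)-x(g)$. Averaged over the fair coin, the gain is
$$\frac12\Big(1-\frac{x_I(g)}{|I|}\Big)y_{I'}-\frac12\Big(1-\frac{x_I(f)}{|I|}\Big)y_{I'}=\frac{y_Iy_{I'}}{2|I|}.$$
Average over the mode, the label and the pair. By (12), $\mathrm{Sw}\ge\mathcal E/(8nd^2L)-1$. Now apply (8). ∎

The swap trade earns from differences between channels. The level trade earns from their common level, and the gap enters its cost only quadratically.

**Lemma 9.** In case (c), with $y_s=x_s(e)-a^-$,
$$\mathrm{Lv}\ge4\kappa\|y\|^2-1008n^3\Lambda^2\mathcal E/\rho-L\phi-O(1).$$

*Proof.* Let $\gamma=a^+-a^-$, $\ell=|I|$ and $\Delta=x(e)-x(e')$. Exactly $k-r$ unflagged channels lie in $B$, so $a_{z^+}\le a^+$ and $a_{z^-}\ge a^-$. The two exchanges gain
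$$x_{I'}(e')-x_{I'}(z^+)\ge y_{I'}-|\Delta_{I'}|-\gamma\ell-|\zeta_{I'}(z^+)|,$$
$$x_{I'}(z^-)-x_{I'}(e)\ge-y_{I'}-|\zeta_{I'}(z^-)| .$$
If $z^+$ does not exist then $a^+=1$, and if $z^-$ does not exist then $a^-=0$. In either case doing nothing meets the corresponding lower bound with $\zeta=0$.

Call an executed exchange *bad* if its channel $z^\pm$ has $|\zeta_{I'}(z^\pm)|>3\sqrt{\Lambda\ell}$.

- A bad exchange with $z^-$ flags $z^-$, because that channel is observed on all of $I'$ except the first frame.
- A bad exchange with $z^+$ has probability at most $q$. If one is possible at all, measuring with $S=B$ flags $z^+$, and this has probability $\mathbb P(S=B)/2\ge q$.

So a bad exchange has probability at most $\phi$. Put $v_{I'}=|\Delta_{I'}|+\gamma\ell+3\sqrt{\Lambda\ell}$. The level trade draws from (3) with overall probability $q$, and always $|\zeta_{I'}|\le L$. Hence
$$\mathrm{Lv}\ge q\,\mathbb E\frac{y_Iy_{I'}-|y_I|v_{I'}}{\ell}-L\phi .$$

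Use $2(d-i)|y_I|v_{I'}\le\frac12y_I^2+2(d-i)^2v_{I'}^2$ and $v_{I'}^2\le3(\Delta_{I'}^2+\gamma^2\ell^2+9\Lambda\ell)$. There are $L/(2\ell)$ pairs with $\ell=2^i$, and $\sum_{t\ge1}t^22^{-t}=6$. So
$$d^2L\,\mathbb E\frac{|y_I|v_{I'}}\ell\le\tfrac12\|y\|^2+6\Lambda^2\|\Delta\|^2+18\gamma^2L^2+27\Lambda^4L .$$
With (12) and $q=8\kappa d^2L$, this gives
$$\mathrm{Lv}\ge4\kappa\|y\|^2-48\kappa\Lambda^2\|\Delta\|^2-232\kappa\Lambda^4L-144\kappa\gamma^2L^2-L\phi .$$

It remains to bound three error terms.

- Since $\mathcal E\ge\delta\|\Delta\|^2/n^2$ and $\kappa\le21n\delta/\rho$, the first is at most $1008n^3\Lambda^2\mathcal E/\rho$.
- Since $\kappa\le21n/\rho$, the second is at most 1 by (8).
- Since $|C|=|F|-r+1\le2(|F|-r)$, the third is $O(H(F,a)L^2/\rho)$. If $L=2$, this is $O(n/\rho)=O(1)$. Otherwise $\delta\le2$ gives $L\le6N/\rho$, and the term is $O(H(F,a)N^2/\rho^3)=O(1)$ by the choice of $\rho$. ∎

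**Lemma 10.** In every case,
$$\mathbb E\sum_f\kappa_f\hat D_f^2\le\mathrm{Sw}+\mathrm{Lv}+L\phi+O(1).$$

*Proof.* The left side equals $2\sum_f\kappa_f(D_f-\beta)^2/\mathbb P(O_f)$. We bound it with Lemmas 6 and 7.

In case (a) it is at most
$$180n^3\mathcal E/\rho+72n\delta(D_z-La_z)^2/\rho .$$
If $|D_z-La_z|\le2\sqrt{\Lambda L}$, the second term is at most 1 by (8). Otherwise $z$ is flagged whenever it is measured, so $\phi\ge p_z/2\ge\delta/(2n^2)$. The second term is then at most $144n^3L^2\phi/\rho\le L\phi$.

In case (b) it is at most $360n^4\mathcal E/\rho$. In cases (a) and (b) we have $\mathrm{Lv}=0$, so Lemma 8 proves the claim.

In case (c), write $D_f-\beta=(D_f-D_e)+(D_e-La^-)$. By (9) with $z=e$, the left side is at most $180n^3\mathcal E/\rho+4\kappa\|y\|^2$. Lemmas 8 and 9 prove the claim. ∎

*Proof of Theorem 2.* Fix a block and condition on its past. We have $\mathbb E\hat D=D-\beta\mathbf 1$, and $\langle v-p,\mathbf 1\rangle=0$ for every $v$ with sum $k$. In the guard frame,
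$$\langle u-p,x_s\rangle\le\sum_{f\notin B}u_f+\delta=\langle u-p,\mathbf 1_{B^c}\rangle+2\delta .$$
The block's expected contribution to the first sum in (7) is therefore at most
$$\mathbb E\langle u-p,Y\rangle+2\delta-\mathrm{Sw}-\mathrm{Lv}.$$

A trade adds at most 2 to the second sum in (7). The next base set $S'$ satisfies $|S'\setminus S|\le|S'\setminus B|+|B\setminus S|$. By item 4 of Lemma 7, this has expectation at most $2\delta+1+k\phi$.

Let $u^\circ=(1-1/N)u+k\mathbf 1/(nN)\in\mathcal P$. Replacing $u$ by $u^\circ$ costs at most $k(L+1)/N$ per block in expectation, and at most $k$ in total. The coordinates of $u^\circ$ lie in $[1/(nN),1-1/(nN)]$, so always $\Psi(u^\circ)\le\rho^*\Lambda^2$. Initially $\Phi\le0$, and finally $\Phi\ge\langle G,u^\circ\rangle-\Psi(u^\circ)$. Summing item 3 of Lemma 7 gives
$$\sum_{\text{blocks}}\langle u^\circ-p,Y\rangle\le\rho^*\Lambda^2+\sum_{\text{blocks}}\Big(\sum_f\kappa_f\hat D_f^2+1\Big).$$

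The initialization, the first base set and the leftover frames cost $O(n^2\sqrt N)$. By Lemma 10,
$$\mathbb E\mathcal R\le\rho^*\Lambda^2+O(n^2\sqrt N)+\mathbb E\sum_{\text{blocks}}\big[O(1+\delta)+(L+k)\phi\big].$$
The choice of $L$ gives $1+\delta\le\rho^*L/N$, and the lengths $L$ sum to at most $N$. Each channel is flagged at most once, so $\mathbb E\sum\phi\le n$. Thus $\mathbb E\mathcal R=O(\rho^*\Lambda^2)$. Multiplying by $m$ and using Lemma 5 proves the theorem. ∎

### C. Jamming That Reacts to the Whole Set

*Proof of Theorem 4.* We use the main theorem of [3]. For $K\ge2$, $T\ge\max\{K,6\}$ and every $K$-armed bandit player, there are fixed losses $\ell_t\in[0,1]^K$ on which the expected regret plus the expected number of switches is $\Omega(K^{1/3}T^{2/3}/\log T)$.

Identify the arms with the $k$-sets that contain channel 1. Let channel 1 pay $3/4-\ell_t(S_t)/4$ if $S_t=S_{t-1}$, and 0 otherwise. Given a receiver, define a player that plays $S_t$ when $1\in S_t$ and otherwise repeats its last arm, starting from an arbitrary one. This player can supply all of the receiver's feedback.

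If its arm in slot $t$ is $i_t$, the receiver earns at most
$$\frac{k-1}4+\frac34-\frac14\ell_t(i_t)-\frac14\mathbf 1\{i_t\ne i_{t-1}\}.$$
Holding a fixed arm $i$ earns $(k-1)/4+3/4-\ell_t(i)/4$ in every slot after the first. So $R(T)+1$ is at least a quarter of the player's expected regret plus switches. ∎

## VII. Conclusion and Future Works

For channel-wise jamming of a fixed set, with clean means in $[1/4,3/4]$, the $T^{2/3}$ term of the policy regret is $(mH)^{1/3}T^{2/3}$ up to logarithms. It is set by one gap between clean channels and by the number of jammed channels that can compete inside that gap. The receiver does not need to know which channels are attacked.

We have not determined the logarithmic factors or the dependence on $n$ in the square-root term, where $n^3$ is unlikely to be optimal. Algorithm 1 needs $m$ and $T$, and we prove no polylogarithmic bound for it when nothing is jammed. It also remains to find what replaces $H$ when the jammed set can move.
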